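# A First-Moment Proof of the Truncation Bound for Stick-Breaking Beta Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Paisley, Carin and Blei on the error made by truncating a stick-breaking beta process. Earlier proofs analyze the expectation of an infinite product, either by series expansion or through an underlying Poisson process. We show that it is enough to count the ones that the truncation can remove and to compute the mean of this count, which is a geometric series. The argument is self-contained, covers truncation by rounds and by atoms, and gives the bound with half the original exponent.

## 1. Introduction

The stick-breaking construction of Paisley et al. (2010) generates the atoms of a beta process (Hjort, 1990) in an infinite sequence of rounds, of which a variational algorithm can keep only finitely many. Following Ishwaran & James (2001) and Doshi-Velez et al. (2009), Paisley et al. (2011) measured the resulting error by the $L_1$ distance between marginal distributions of the data. For $N$ samples and $R$ rounds, their Theorem 1 gives

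$$
\frac14\int |m_R(X)-m_\infty(X)|\,dX\le 1-e^{-2\lambda},
\qquad \lambda:=\gamma N\Big(\frac{\alpha}{1+\alpha}\Big)^R, \tag{1}
$$

together with a probability that the bound applies when $K$ atoms are kept.

Paisley et al. (2012) replaced $2\lambda$ by $\lambda$ by representing the discarded atoms as a Poisson process. Theirs is the simplest earlier proof of (1) that we know. Paisley & Jordan (2016) gave a version with $\frac12$ in place of $\frac14$, and Campbell et al. (2019) developed the point process approach for general completely random measures.

In this paper, we prove the theorem from Markov's inequality. The ingredients are known. Paisley et al. (2012) remarked that $\lambda$ is the expected number of missing ones. Roy (2014, Theorem 1.5 and eq. 6.86) used a first moment to bound the probability that a different truncation alters a single Bernoulli process. The coupling inequality that we use is standard, and appears in this setting in Paisley & Jordan (2016, eq. 22) and Campbell et al. (2019, Lemma 4.1). Our observation is that these facts already imply the exponential bound, so the central step of the earlier proofs can be omitted. We prove each of them below.

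## 2. The Beta-Bernoulli Model

### 2.1. Stick-Breaking in Rounds

Fix $\alpha>0$, a non-atomic measure $H_0$ of total mass $\gamma\in(0,\infty)$, and positive integers $N$, $R$ and $K$. For all $r,j,l\ge1$, independently draw

$$
C_r\sim\mathrm{Poisson}(\gamma),\qquad V_{rj}^{(l)}\sim\mathrm{Beta}(1,\alpha),\qquad \omega_{rj}\sim H_0/\gamma .
$$

The construction of $H\sim\mathrm{BP}(\alpha,H_0)$ is

$$
H=\sum_{r=1}^\infty\sum_{j=1}^{C_r}\pi_{rj}\delta_{\omega_{rj}},
\qquad \pi_{rj}=V_{rj}^{(r)}\prod_{l<r}\big(1-V_{rj}^{(l)}\big). \tag{2}
$$

We order the atoms by round $r$, and by $j$ within a round. The first $R$ rounds contain $S_R:=C_1+\dots+C_R$ atoms.

### 2.2. Samples and Data

Given the variables above, draw $z_{nrj}\sim\mathrm{Bernoulli}(\pi_{rj})$ independently. Then

$$
Z_n=\sum_{r=1}^\infty\sum_{j=1}^{C_r}z_{nrj}\delta_{\omega_{rj}},\qquad n=1,\dots,N, \tag{3}
$$

are $N$ samples from the Bernoulli process $\mathrm{BeP}(H)$. Write $Z=(Z_1,\dots,Z_N)$. The data are $X\sim f(\cdot\mid Z)$, where $f$ is an arbitrary probability kernel into which any other model variables have been integrated. The choice $X=Z$ is allowed.

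## 3. Truncating the Construction

A truncation deletes terms from (2). Deleting the same terms from (3) gives $N$ samples from the truncated model, to which the same kernel $f$ is applied. We write $m_\infty$ for the marginal density of $X$ without truncation, $m_R$ when the first $R$ rounds are kept, and $\tilde m_K$ when the first $K$ atoms are kept. Here $dX$ is any $\sigma$-finite measure dominating the two laws being compared, such as their sum.

**Theorem 1** *Let $\lambda=\gamma N\big(\frac{\alpha}{1+\alpha}\big)^R$.*

*(i) The truncation after $R$ rounds satisfies*

$$
\frac14\int|m_R(X)-m_\infty(X)|\,dX\;\le\;\frac12\min\{1,\lambda\}\;\le\;1-e^{-\lambda}. \tag{4}
$$

*(ii) The truncation after $K$ atoms contains the first $R$ rounds, meaning $S_R\le K$, with probability at least*

$$
\mathbb P(S_R<K)=1-\frac{\gamma^K}{\Gamma(K)}\int_0^R u^{K-1}e^{-\gamma u}\,du. \tag{5}
$$

*If the marginals are conditioned on $S_R\le K$, or on any value of $(C_1,\dots,C_R)$ with $S_R\le K$, then (4) holds both for $m_R$ and for $\tilde m_K$.*

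The complete proof is in Appendix A1. Since $1-e^{-\lambda}\le1-e^{-2\lambda}$, Theorem 1 contains the theorem of Paisley et al. (2011) for all parameter values. Part (ii) spells out their statement that the bound is valid with probability (5). They attach this probability to the event $S_R\le K$, for which it is slightly conservative.

The idea is that a truncation containing the first $R$ rounds changes nothing unless a one occurs in a later round. The expected number of such ones is $\lambda$, so this happens with probability at most $\min\{1,\lambda\}$. Half of that number bounds the left side of (4), and is itself at most $1-e^{-\lambda}$.

### 3.1. A Comparison with Earlier Proofs

The earlier proofs work with the probability that no one is missed,

$$
\mathbb E\Big[\prod_{r>R}\prod_{j=1}^{C_r}(1-\pi_{rj})^N\Big]. \tag{6}
$$

Paisley et al. (2011) apply Jensen's inequality to (6), expand $\ln(1-\pi_{rj})$ in a power series, and bound the moments of every order. They then refer to a technical report to estimate the resulting double series.

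Paisley et al. (2012) use the marking and superposition theorems to identify a Poisson process, and evaluate (6) by a second marking or by a limit of simple functions. They reduce to $N=1$ by Jensen's inequality and finish by summing the mean weights.

Of these steps, we keep only the final sum. We also obtain (5) by differentiating a finite sum, so no Poisson process appears anywhere.

The contribution is the proof rather than the constant, since the bound of Paisley & Jordan (2016) is sharper than (4). In Appendix A2 we recover their bound with one further display, again without point processes. That step is not needed for Theorem 1.

### 3.2. What the Argument Requires

Part (i) uses only the expected number of discarded ones, and so it does not require independence between atoms. For example, if $\gamma$ is given a gamma prior, the counts $C_r$ are no longer Poisson or independent, but (4) holds by the same proof with $\mathbb E[\gamma]$ in place of $\gamma$.

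The argument also applies to the truncated Indian buffet process studied by Doshi-Velez et al. (2009). There the weights $\pi_k=\prod_{i\le k}V_i$, with $V_i$ i.i.d. $\mathrm{Beta}(\alpha,1)$, all come from one stick. Keeping $K$ atoms gives (4) with

$$
\lambda=N\sum_{k>K}\Big(\frac{\alpha}{1+\alpha}\Big)^k=N\alpha\Big(\frac{\alpha}{1+\alpha}\Big)^K .
$$

## 4. Conclusion

We have proved the truncation theorem for stick-breaking beta processes from a coupling and a single expectation. The only property of the beta distribution that enters the proof is its mean.

## Appendix

### A1. Proof of Theorem 1

**The bound.** Count the ones that occur after round $R$,

$$
M:=\sum_{n=1}^N\sum_{r>R}\sum_{j=1}^{C_r}z_{nrj}.
$$

Let $\rho=\alpha/(1+\alpha)$. A $\mathrm{Beta}(1,\alpha)$ variable has mean $1-\rho$, so $\mathbb E[z_{nrj}]=\mathbb E[\pi_{rj}]=(1-\rho)\rho^{r-1}$. The count $C_r$ has mean $\gamma$ and is independent of the $z_{nrj}$. Summing nonnegative terms gives

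$$
\mathbb E[M]=N\gamma\sum_{r>R}(1-\rho)\rho^{r-1}=N\gamma\rho^R=\lambda. \tag{7}
$$

Let $Z'$ be the truncated samples and $m'$ the corresponding marginal of $X$. For part (ii), take the marginals, expectations and probabilities in (8) and (9) under the stated conditioning. This leaves (7) unchanged, because $M$ is independent of $(C_1,\dots,C_R)$.

In every case the first $R$ rounds are kept, so $Z'=Z$ whenever $M=0$. Let $B=\{m_\infty>m'\}$. Since both densities integrate to one and $0\le f(B\mid\cdot)\le1$,

$$
\frac12\int|m'-m_\infty|\,dX=\int_B(m_\infty-m')\,dX=\mathbb E\big[f(B\mid Z)-f(B\mid Z')\big]\le\mathbb P(M\ge1). \tag{8}
$$

By Markov's inequality and (7),

$$
\frac14\int|m'-m_\infty|\,dX\;\le\;\frac12\,\mathbb P(M\ge1)\;\le\;\frac12\min\{1,\lambda\}\;\le\;\frac{\lambda}{1+\lambda}\;\le\;1-e^{-\lambda}. \tag{9}
$$

The last two steps are the inequalities $(1+\lambda)\min\{1,\lambda\}\le\lambda+\lambda$ and $1+\lambda\le e^\lambda$.

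**The probability.** Let $F(u)=\sum_{k=0}^{K-1}e^{-\gamma u}(\gamma u)^k/k!$. Since $S_R\sim\mathrm{Poisson}(\gamma R)$, we have $\mathbb P(S_R\le K)\ge\mathbb P(S_R<K)=F(R)$. Now $F(0)=1$, and the derivative of the sum telescopes to

$$
F'(u)=-\frac{\gamma^K}{\Gamma(K)}\,u^{K-1}e^{-\gamma u}.
$$

Integrating from $0$ to $R$ gives (5). $\square$

### A2. Recovering the Sharper Constant

Let $p_r$ be the probability that a given atom of round $r$ receives a one in at least one sample. By the union bound, $p_r\le N(1-\rho)\rho^{r-1}$. Each atom has its own stick, so these events are independent across atoms and independent of the counts. Using $\mathbb E[s^{C_r}]=e^{-\gamma(1-s)}$ and the sum in (7),

$$
\mathbb P(M=0)=\prod_{r>R}\mathbb E\big[(1-p_r)^{C_r}\big]=\exp\Big\{-\gamma\sum_{r>R}p_r\Big\}\ge e^{-\lambda}. \tag{10}
$$

The exact expression in (10) is that of Paisley et al. (2012, Theorem 3). Substituting (10) into (8) gives

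$$
\frac12\int|m'-m_\infty|\,dX\le1-e^{-\lambda}
$$

in each setting of Theorem 1. For truncation by rounds, this is the bound of Paisley & Jordan (2016, eq. 22 and Corollary 3). $\square$
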